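\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hf}{\tfrac12}

\title{Whole Epochs, Delayed Jumps and Zeros of the Hurwitz Zeta Function\\ in a Federated Learning Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the federated learning game of Liu, Wang and Zuazua, clients choose real-valued training efforts. The Nash equilibrium is unique except at one reward factor $\lambda^*$, where effort jumps. Training, however, runs in whole epochs. We ask whether a large and diverse population averages out this indivisibility. With one compulsory epoch, the answer is governed by $\beta\approx8.348$, where $-\beta$ is the largest negative zero of the Hurwitz zeta function $\zeta(\cdot,3/2)$. In the large-population limit, there is a cost distribution with finite $p$-th moment that preserves uniqueness for all effort caps if and only if $p<\beta$. Each further real zero forces exactly one further equilibrium of the uncapped game. For any number of clients whose costs differ by a factor of at most $R$, the low equilibrium survives beyond $\lambda^*$ by a relative margin of at least $cR^{-1-\beta}$, and this order is optimal. We prove corresponding sharp results for any number $q$ of compulsory epochs, with a critical exponent asymptotic to $2\pi eq$.
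\end{abstract}

\section{Introduction}

A federated learning (FL) server that cannot dictate how long its clients train has to pay them. \citet{LWZ} study a scheme in which the price of an epoch is a reward factor $\lambda$ times the mean effort, and client $i$ bears the cost $\alpha_is_i^2$ for effort $s_i$. When efforts range over intervals, the Nash equilibrium (NE) is unique for all $\lambda$ except an explicit value $\lambda^*$. If the intervals are long enough, effort jumps at $\lambda^*$. This suggests offering a reward just above $\lambda^*$.

\subsection{Motivations}

\paragraph{Efforts are integers.}
The experiments of \citet{LWZ} round the equilibrium up to whole epochs. Clients who anticipate this would choose among whole epochs in the first place. The difference matters most near $\lambda^*$. There the potential is flat along a ray, so the rounding errors decide where the equilibria lie.

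\paragraph{Heterogeneity as a remedy.}
Clients with different costs round in different directions, and one may hope that their errors cancel. This leads to two questions.
\begin{itemize}
\item Can a suitable distribution of costs recover uniqueness, with the jump in its original place?
\item If costs are confined to a bounded range, how small can the displacement of the jump be?
\end{itemize}

\subsection{Main Results}

Let $q\ge1$ be the compulsory number of epochs, and let $-\beta_q$ be the largest negative zero of $\zeta(\cdot,q+\frac12)$. We show that $8<\beta_1<9$ and $\beta_q\sim2\pi eq$.

\begin{enumerate}
\item \textbf{The jump is always delayed.} The low equilibrium persists up to an \emph{ignition point} $\lambda^+>\lambda^*$. Theorem~\ref{thm:delay} bounds the delay from below, uniformly in the number of clients.
\item \textbf{Zeros count equilibria.} Consider the large-population game without caps, and its largest number of equilibria as $\lambda$ varies. Among cost laws with finite $p$-th moment, the minimum of this number is one plus the number of zeros of $\zeta(\cdot,q+\frac12)$ in $[-p,0)$ (Theorem~\ref{thm:count} and Table~\ref{tab}). We exclude only the case that $-p$ is a multiple zero, which does not occur for $q=1$.
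\item \textbf{A moment threshold for uniqueness.} Some cost law with finite $p$-th moment restores uniqueness for all caps if and only if $p<\beta_q$ (Theorem~\ref{thm:law} and Corollary~\ref{cor:threshold}). In particular, no bounded law does.
\item \textbf{The optimal delay.} For $q=1$ and cost ratio at most $R$, the infimum of $\lambda^+/\lambda^*-1$ has order exactly $R^{-1-\beta_1}$. Corollary~\ref{cor:rate} gives the exact order for every $q$.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Unavoidable multiplicity in the uncapped large-population game with $q=1$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Order of the finite moment & 8 & 9 & 10 & 13 & 14 & all orders\\
Equilibria forced at some $\lambda$ & 1 & 2 & 3 & 4 & 5 & arbitrarily many\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Indivisible Actions in Quadratic Games}
The game, its potential and the value $\lambda^*$ come from \citet{LWZ}, who also propose studying a nonatomic limit. The game is supermodular, and the monotone behavior of best responses that we use goes back to \citet{Topkis}. \citet{LTZ} restrict network games with complementarities to two actions and describe the resulting equilibria. \citet{San} studies quadratic games on lattices and proves that, under expanding interactions, best responses diverge from all but finitely many starting points. The ignition point concerns such exceptional points: it measures how long minimal effort remains one of them.

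\subsubsection{Uniqueness through Heterogeneity}
In binary-choice models, such as that of \citet{Gran}, sufficiently dispersed preferences remove multiplicity; see \citet{HVW} and \citet{MS}. A wide but bounded distribution can suffice there. With a long ladder of integer actions and quadratic costs, we find that the tail is what matters. We know of no earlier moment threshold or optimal delay bound for this problem.

\subsubsection{Rounding and Rules of Signs}
Equilibria of the integer game are Sainte-Lagu\"e apportionments with minimum requirements. Average rounding errors of apportionment methods are studied by \citet{HP} and \citet{Janson}. Our concern is the sign of the total error at every scale.

The analytic tools are classical. Lemma~\ref{lem:mellin} is an instance of the Mellin analysis of harmonic sums \citep{FGD}. Our lower bound on sign changes adapts Laguerre's rule of signs \citep[Part~V]{PS} to an integral that need not converge. The idea that a positive multiplier can make such a rule exact is due to \citet{FP}; continuous versions appear in \citet{DE} and \citet{KV}. Lemma~\ref{lem:smooth} is a variant, proved with the gamma kernels of Post--Widder inversion \citep{Widder}. The slope $2\pi e$ for real zeros of the Hurwitz zeta function was found by \citet{VW}.

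\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$, and $F(u-)$ is a left limit. The Hurwitz zeta function $\zeta(\xi,a)$ is the continuation of $\sum_{k\ge0}(k+a)^{-\xi}$. Its only pole is at $\xi=1$, with residue $1$. It grows polynomially in vertical strips, and $\zeta(0,a)=\frac12-a$. For a fixed integer $q\ge1$, put
\[
Z_q(p)=-\zeta(-p,q+\hf),\qquad p\ge0 .
\]
Let $\beta=\beta_q$ be the first positive zero of $Z_q$ (it exists by Lemma~\ref{lem:zeros}), let $r$ be its multiplicity, and set
\[
\tau(t)=t^{-\beta}(1+\log t)^{r-1},\qquad t\ge1 .
\]
Finally, $n_q(p)$ is the number of zeros of $Z_q$ in $(0,p]$, counted with multiplicity, except that $p$ itself counts at most once.

\subsection{Outline of the Paper}

Section~\ref{sec:model} defines the integer game and its large-population limit. Section~\ref{sec:results} states the main theorems, and Section~\ref{sec:examples} works out two examples. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} lists open questions.

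\section{The FL Game with Whole Epochs}\label{sec:model}

\subsection{The Finite Game and Its Ignition Point}

\begin{definition}[Integer FL game]
There are $m\ge2$ clients with costs $\alpha_i>0$ and caps $Q_i\in\{q,q+1,\dots\}\cup\{\infty\}$. Client $i$ chooses an integer $s_i$ with $q\le s_i\le Q_i$ and receives
\[
P_i(s)=\frac{\lambda}{m}\,s_i\sum_{j=1}^m s_j-\alpha_is_i^2 .
\]
The game is \emph{uncapped} if all $Q_i=\infty$. All equilibria in this paper are pure.
\end{definition}

These are the payoffs of the stationary game of \citet{LWZ}. An exact potential is $\frac{\lambda}{2m}(\sum_is_i)^2+\sum_i(\frac{\lambda}{2m}-\alpha_i)s_i^2$. Put $\bar\lambda=m\min_i\alpha_i$ and, for $0<\lambda\le\bar\lambda$,
\[
d_i=\frac{2m\alpha_i}{\lambda}-1\ge1,\qquad K(\lambda)=\sum_{i=1}^m\frac1{d_i}.
\]
Their jump point is the solution $\lambda^*\in(0,\bar\lambda)$ of $K(\lambda^*)=1$. We compare it with the \emph{ignition point}
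\[
\lambda^+=\sup\{\lambda>0:\ \text{the uncapped integer game has an NE}\}.
\]
In the best-response algorithm, clients take turns moving to a best response, and stay put if they already play one.

\begin{proposition}[Meaning of the ignition point]\label{prop:ign}
\leavevmode
\begin{enumerate}
\item We have $\lambda^*\le\lambda^+\le\min\{\bar\lambda,(1+\frac1{2q})\lambda^*\}$.
\item If $\lambda<\lambda^+$, the best-response algorithm started at $(q,\dots,q)$ stops at an NE that is bounded independently of the caps.
\item If $\lambda>\lambda^+$, every NE has a client at its cap.
\item If $\lambda^*<\lambda<\lambda^+$ and the caps are finite and large enough, there is a second NE, in which some client is at its cap.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:p1}. Thus $(\lambda^*,\lambda^+)$ is a window in which low and high equilibria coexist.

\subsection{The Large-Population Game}

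A \emph{cost law} is the law $\mu$ of a random variable $\alpha\ge\alpha_0$, for some constant $\alpha_0>0$. Write $\Phi(v)=\PP(\alpha\le v)$ and $\kappa=\E[1/\alpha]$, and let all clients have the same cap $Q\le\infty$.

A negligible client facing mean effort $x$ maximizes $\lambda xs-\alpha s^2$. It therefore picks an admissible integer nearest to $u/\alpha$, where $u=\lambda x/2$. With ties broken upward, the mean response is
\[
F_Q(u)=q+\sum_{q\le k<Q}\Phi\Big(\frac{u}{k+\frac12}\Big).
\]
The sum is locally finite. Indifferent clients may split between their two choices, so we call $x>0$ an \emph{equilibrium} if
\[
F_Q(u-)\le x\le F_Q(u),\qquad u=\lambda x/2 .
\]
Write $F=F_\infty$ and
\[
\lambda^*_\mu=\frac2\kappa,\qquad \lambda^+_\mu=\sup_{u>0}\frac{2u}{F(u)} .
\]
The next lemma, also proved in Section~\ref{sec:p1}, links the two games.

\begin{lemma}[Passage to the limit]\label{lem:limit}
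Draw $\alpha_1,\alpha_2,\dots$ independently from $\mu$. Almost surely, the games formed by the first $m$ clients have the following properties as $m\to\infty$, for all $\lambda$ and $Q$.
\begin{enumerate}
\item Every finite limit point of mean efforts of NEs is an equilibrium of the large-population game.
\item Suppose that $u_1<u_2$, $F_Q(u_1-)>2u_1/\lambda$ and $F_Q(u_2)<2u_2/\lambda$. Then, for large $m$, some NE has mean effort in $[2u_1/\lambda,2u_2/\lambda]$.
\item We have $\lambda^*\to\lambda^*_\mu$ and $\lambda^+\to\lambda^+_\mu$.
\end{enumerate}
\end{lemma}

\section{Delay, Multiplicity and Uniqueness}\label{sec:results}

\subsection{The Critical Exponent}

\begin{lemma}\label{lem:zeros}
Each $Z_q$ has infinitely many positive zeros, and $\beta_q/q\to2\pi e$. The positive zeros of $Z_1$ are simple. There is exactly one in each of $(4j,4j+1)$ and $(4j+1,4j+2)$ for $j\ge2$, and there are no others.
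\end{lemma}

This is proved in Section~\ref{sec:p2}. For $q=1$ we therefore have $\tau(t)=t^{-\beta_1}$. Solving \eqref{eq:Z} below numerically gives $\beta_1\approx8.348$; no proof uses this value.

\subsection{A Delay Bound for Every Finite Population}

\begin{theorem}[Delay]\label{thm:delay}
There is $c=c(q)>0$ such that the following holds for all $m\ge2$, all costs and all $t\ge1$. If at most $c\,\tau(t)\,m$ clients have $\alpha_i>t\lambda^*$, then
\[
\frac{\lambda^+}{\lambda^*}\ge1+c\,\frac{\tau(t)}{t}.
\]
\end{theorem}

The proof is in Section~\ref{sec:p3}. To make the delay small, a population needs a share of order $\tau(t)$ of clients above the cost level $t\lambda^*$, over a long range of $t$.

\subsection{The Number of Equilibria}

Let $\nu(\mu)$ be the supremum over $\lambda>0$ of the number of equilibria of the large-population game with $Q=\infty$.

\begin{theorem}[Zeros count equilibria]\label{thm:count}
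Let $p>0$ and $n=n_q(p)$.
\begin{enumerate}
\item Every cost law with $\E\alpha^p<\infty$ satisfies $\nu(\mu)\ge n+1$.
\item If $\E\alpha^p<\infty$ and $n\ge1$, then $\lambda^+_\mu>\lambda^*_\mu$. Moreover, let $\lambda>\lambda^*_\mu$ be close enough to $\lambda^*_\mu$, and then let $Q<\infty$ be large enough. There are $1+\lceil n/2\rceil$ disjoint compact intervals, each of which contains an equilibrium. Almost surely, for large $m$, each also contains the mean effort of an NE of the $m$-client game.
\item Unless $p$ is a multiple zero of $Z_q$, some cost law with a smooth density and $\E\alpha^p<\infty$ satisfies $\nu(\mu)=n+1$.
\end{enumerate}
\end{theorem}

Parts (1) and (2) are proved in Section~\ref{sec:p4}, and part (3) in Section~\ref{sec:p5}.

\subsection{Populations That Restore Uniqueness}

\begin{theorem}[A law with the critical tail]\label{thm:law}
There is a cost law $\mu$ on $[1,\infty)$, with a smooth density and $\PP(\alpha>t)=O(\tau(t))$, for which the large-population game has exactly one equilibrium for every $\lambda>0$ and every finite $Q$. It satisfies $\lambda^+_\mu=\lambda^*_\mu$.
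\end{theorem}

The construction is in Section~\ref{sec:p5}. By Lemma~\ref{lem:limit}(1), the mean efforts of all NEs of the sampled finite games then converge to the same limit.

\begin{corollary}[Moment threshold]\label{cor:threshold}
For $p>0$, the following are equivalent.
\begin{enumerate}
\item $p<\beta_q$.
\item Some cost law with $\E\alpha^p<\infty$ gives a unique equilibrium for all finite $Q$ and all $\lambda\ne\lambda^*_\mu$.
\item Some cost law with $\E\alpha^p<\infty$ satisfies $\lambda^+_\mu=\lambda^*_\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
The law of Theorem~\ref{thm:law} has finite moments of all orders below $\beta_q$. If $p\ge\beta_q$, then $n_q(p)\ge1$, and Theorem~\ref{thm:count}(2) rules out (2) and (3).
\end{proof}

\begin{corollary}[Optimal delay]\label{cor:rate}
Let $D_q(R)$ be the infimum of $\lambda^+/\lambda^*-1$ over all $m\ge2$ and all costs with $\max_i\alpha_i\le R\min_i\alpha_i$. There are $c,C>0$, depending only on $q$, such that
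\[
c\,\frac{\tau(R)}{R}\le D_q(R)\le C\,\frac{\tau(R)}{R}\qquad\text{for all }R\ge1 .
\]
\end{corollary}

\begin{proof}
The equation $K(\lambda^*)=1$ gives $\lambda^*\ge\frac{2m}{m+1}\min_i\alpha_i\ge\min_i\alpha_i$. So no client has $\alpha_i>R\lambda^*$, and Theorem~\ref{thm:delay} gives the lower bound.

For the upper bound, take $\mu$ from Theorem~\ref{thm:law} and let $\mu_R$ be the law of $\min\{\alpha,R\}$. Lowering costs increases $F$, so $\lambda^+_{\mu_R}\le\lambda^+_\mu=2/\kappa$. Also $2/\lambda^*_{\mu_R}\le\kappa+\PP(\alpha>R)/R$. Hence $\lambda^+_{\mu_R}/\lambda^*_{\mu_R}\le1+C\tau(R)/R$. Now sample from $\mu_R$ and use Lemma~\ref{lem:limit}(3).
\end{proof}

\begin{remark}[Why the tail matters]
Very expensive clients would prefer to work less than $q$ epochs. Their compulsory surplus can cover the deficit of the clients who round down. The sign of $Z_q(p)$ records which effect wins for a smooth tail of order $t^{-p}$; see Lemma~\ref{lem:mellin}(2).
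\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The Experimental Parameters of Liu, Wang and Zuazua}

Their experiments use $q=1$ and $\alpha_i\in[1,2]$. The post-jump rewards are $\lambda=2.91$ for $m=1000$ and $\lambda=2.89$ for $m=3000$, and the reported mean efforts are $16.41$ and $15.94$. In the integer game, \eqref{eq:gain} below shows that $(1,\dots,1)$ is a strict NE whenever
\[
\lambda<\frac{3m}{m+2}\min_i\alpha_i .
\]
The right side exceeds $2.99$ in both settings. At these rewards, clients who start from one epoch and play best responses never move.

Now let $\mu$ be uniform on $[1,2]$, so that $\lambda^*_\mu=2/\log2\approx2.885$. Take $\lambda=2.91$ and $20\le Q<\infty$. Then
\[
F_Q(3)=2.2>\frac6\lambda,\qquad F_Q(3.5)=2.4<\frac7\lambda,\qquad
F_Q(20)=\sum_{k=10}^{19}\frac{20}{k+\frac12}>13.85>\frac{40}\lambda .
\]
By Lemma~\ref{lem:limit}(2), large sampled games have at least three separated NEs. Their mean efforts are $1$, between $2.06$ and $2.41$, and above $13.7$.

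\subsection{A Coarser Menu}

Keep the uniform law, but allow only the efforts $1,2,4,\dots,2^J$. A client passes from $2^j$ to $2^{j+1}$ when $u/\alpha=\frac32\,2^j$. The mean response is therefore
\[
1+\sum_{j<J}2^j\,\Phi\Big(\frac{2u}{3\cdot2^j}\Big)=\min\big\{2^J,\max\{1,\tfrac23u\}\big\}.
\]
The large-population equilibrium is now unique for all $\lambda\ne3$ and all $J$. The obstruction in Corollary~\ref{cor:threshold} thus depends on the spacing of the admissible efforts, and a server can sometimes remove it by offering fewer of them.

\section{Technical Proofs}\label{sec:proofs}

We first express the equilibrium conditions as a counting problem and compute the Mellin transform of the rounding error. Testing this error against suitable weights gives the lower bounds. Smoothing it gives the matching constructions.

\subsection{Proofs of Proposition~\ref{prop:ign} and Lemma~\ref{lem:limit}}\label{sec:p1}

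At a profile with total $N=\sum_js_j$, one more epoch changes the payoff of client $i$ by
\begin{equation}\label{eq:gain}
\frac\lambda m(N+s_i+1)-\alpha_i(2s_i+1)=\frac\lambda m\Big(N+\hf-d_i\big(s_i+\hf\big)\Big).
\end{equation}
The left side increases strictly with $\lambda$ and with the efforts of the others. If $\lambda\ge\bar\lambda$, it is always positive for the cheapest client. If $\lambda<\bar\lambda$, it decreases strictly in $s_i$ when the other efforts are fixed.

Let $\lambda<\bar\lambda$. Call the numbers $d_i(k+\frac12)$, for $i\in[m]$ and $q\le k<Q_i$, the \emph{thresholds}, and say that $s$ \emph{uses} those with $k<s_i$. By \eqref{eq:gain}, $s$ is an NE exactly when all used thresholds are at most $N-\frac12$ and all unused ones are at least $N+\frac12$. In particular, an NE with no client at its cap is an NE of the uncapped game. Put
\[
\cN(y)=mq+\#\{\text{thresholds}<y\},
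\]
counting with multiplicity. Call an integer $N\ge0$ \emph{stopping} if $\cN(N+\frac12)\le N$. Note that $0$ is not stopping.

\begin{lemma}\label{lem:stop}
The total $N$ of an NE is stopping and satisfies $\cN(N)=N$. If $N_1<N_2$, $N_1$ is not stopping and $N_2$ is stopping, then some NE has total in $(N_1,N_2]$.
\end{lemma}

\begin{proof}
The first claim follows from the description of NEs above. For the second, let $N$ be the least stopping integer greater than $N_1$. Then $N\le\cN(N-\frac12)\le\cN(N+\frac12)\le N$. So the profile that uses the thresholds below $N-\frac12$ has total $N$, and no threshold lies in $[N-\frac12,N+\frac12)$.
\end{proof}

In the uncapped game, $Ky-m/2\le\cN(y)\le Ky+mq$ for $y\ge0$. Hence all large integers are stopping if $K<1$, and every stopping $N$ satisfies
\begin{equation}\label{eq:size}
(K-1)N\le m/2 .
\end{equation}
The derivative of $\log(1/d_i)$ with respect to $\log\lambda$ is $1+1/d_i\in[1,2]$. Therefore
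\begin{equation}\label{eq:K}
\lambda/\lambda^*\le K(\lambda)\le(\lambda/\lambda^*)^2\qquad\text{for }\lambda^*\le\lambda\le\bar\lambda .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ign}]
(1) The uncapped game has an NE for $\lambda<\lambda^*$ and none for $\lambda\ge\bar\lambda$. If it has one, then \eqref{eq:size} and $N\ge mq$ give $K\le1+\frac1{2q}$. Now use \eqref{eq:K}.

(2) Take an uncapped NE $s'$ for some $\lambda'>\lambda$. At reward $\lambda$, the gain \eqref{eq:gain} is negative whenever $s_i\ge s_i'$ and $s_j\le s_j'$ for all $j\ne i$. So the iterates stay in the finite set $\{s\le s'\}$. Each move raises the potential, so the algorithm stops.

(3) For $\lambda<\bar\lambda$, an NE with no client at its cap would be an uncapped NE. For $\lambda\ge\bar\lambda$, the cheapest client must be at its cap.

(4) Fix an integer $N_1>m/(2K-2)$. By \eqref{eq:size} it is not stopping in the uncapped game, and so it is not stopping when the caps are large. The integer $\sum_iQ_i$ is stopping. Lemma~\ref{lem:stop} gives an NE with total above $N_1$. By \eqref{eq:size} it is not an uncapped NE, so some client is at its cap.
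\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Almost surely, the empirical distribution functions converge uniformly to $\Phi$ and $\frac1m\sum_i1/\alpha_i\to\kappa$. Also $\bar\lambda\ge m\alpha_0\to\infty$. Suppose that $y_m/m\to2u/\lambda$. The inequality $d_i(k+\frac12)<y_m$ reads
\[
\alpha_i<\frac{\lambda y_m/(2m)}{k+\frac12}+\frac{\lambda}{2m},
\]
and it can hold for only boundedly many $k$. So all limit points of $\cN(y_m)/m$ lie in $[F_Q(u-),F_Q(u)]$. Parts (1) and (2) now follow from Lemma~\ref{lem:stop}, with $N_j=\lfloor2mu_j/\lambda\rfloor$ in part (2).

Since $K(\lambda)\to\lambda\kappa/2$, we have $\lambda^*\to\lambda^*_\mu$. If $\lambda<\lambda^+_\mu$, then $F(u)<2u/\lambda$ for some $u$, so uncapped NEs exist for large $m$. Finally, let $\lambda>\lambda^+_\mu$. Since $F(u)/u\to\kappa$, we also have $\lambda>\lambda^*_\mu$. If uncapped NEs existed for infinitely many $m$, their means would be bounded by \eqref{eq:size}. Part (1) would give $F(u-)\le2u/\lambda$ for some $u>0$, which contradicts $\lambda>\lambda^+_\mu$.
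\end{proof}

\subsection{The Rounding Error and the Zeros of $Z_q$}\label{sec:p2}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
The identity $\zeta(\xi,\frac12)=(2^\xi-1)\zeta(\xi)$ and Riemann's functional equation give, for $p>0$,
\begin{equation}\label{eq:Z}
2^pZ_q(p)=\sum_{k=0}^{q-1}(2k+1)^p-A(p)\sin\frac{\pi p}2,
\end{equation}
where
\[
A(p)=\frac{\Gamma(1+p)(1-2^{-p})\zeta(1+p)}{\pi^{1+p}}=\int_0^\infty\frac{y^p\,dy}{e^{\pi y}+1}.
\]
By Stirling's formula, $A(p)^{1/p}\sim p/(\pi e)$. So $Z_q$ is negative at large integers $p\equiv1\pmod 4$. It is positive at even integers, and therefore has infinitely many zeros.

At $p=\beta_q$ we must have $A(p)\ge\max\{q,(2q-1)^p\}$. This gives first $\beta_q\to\infty$ and then $\liminf\beta_q/q\ge2\pi e$. Conversely, fix $\varepsilon>0$ and take $p\equiv1\pmod4$ with $p\sim(1+\varepsilon)2\pi eq$. For large $q$ we have $A(p)>q(2q)^p$, so $\beta_q<p$.

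Let $q=1$. The function $A$ is log-convex, with $A(0)=(\log2)/\pi$, $A(7)=127/240$ and $A(9)=511/132$. Hence $A<1$ on $[0,7]$ and $A>1$ on $[9,\infty)$. Zeros can thus occur only in the intervals $(4j,4j+2)$ with $j\ge2$. There they are the zeros of
\[
\varphi(p)=\log A(p)+\log\sin(\pi p/2).
\]
Now $(\log A)''$ is the variance of $\log y$ under the density proportional to $y^p/(e^{\pi y}+1)$. This density is at most twice the gamma density proportional to $y^pe^{-\pi y}$. Hence $(\log A)''\le2(\log\Gamma)''(1+p)\le2/p$, and $\varphi''\le2/p-\pi^2/4<0$. Since $\varphi(4j+1)>0$ and $\varphi\to-\infty$ at both ends, there is one simple zero on each side of $4j+1$.
\end{proof}

The rounding error of an uncapped client with ideal effort $v\ge0$ is
\[
\delta(v)=q+\#\{k\ge q:\ k+\hf\le v\}-v,\qquad|\delta(v)|\le q .
\]
Its population mean is
\[
\Delta(u)=\E\,\delta(u/\alpha)=F(u)-\kappa u .
\]
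A \emph{weight} is a smooth real function $w$ on $(0,\infty)$ that vanishes for large $x$ and, near $0$, is a finite (possibly empty) linear combination of terms $x^z(\log x)^j$ with $z>0$ and integer $j\ge0$. Call such a term \emph{null} if $Z_q$ vanishes at $z$ to order greater than $j$. Define
\[
\cE_w(h)=\int_0^\infty\delta(x/h)\,w(x)\,\frac{dx}x,\qquad
\tilde w(\xi)=\int_0^\infty w(x)x^{\xi}\,\frac{dx}x,\qquad
\Psi(x)=\int_x^\infty w(y)\,\frac{dy}y .
\]
The function $\cE_w$ is bounded. By the definition of $\delta$,
\begin{equation}\label{eq:sum}
\sum_{k\ge q}\Psi\big((k+\hf)h\big)=\frac{\tilde w(1)}h-q\Psi(0)+\cE_w(h).
\end{equation}

\begin{lemma}\label{lem:mellin}
Let $w$ be a weight.
\begin{enumerate}
\item If $\sigma>0$ is smaller than every exponent $z$ occurring in $w$, then
\[
\cE_w(h)=\frac1{2\pi i}\int_{\operatorname{Re}\xi=-\sigma}\tilde w(\xi)\,\frac{\zeta(\xi,q+\frac12)}{\xi}\,h^{-\xi}\,d\xi .
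\]
\item Suppose that near $0$ the weight is $ax^z$ plus a combination of null terms, where $a=0$ is allowed. Then, for every $M$,
\[
\cE_w(h)=a\,\frac{Z_q(z)}z\,h^z+O(h^M)\qquad(h\to0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j_z$ be the highest power of the logarithm accompanying $x^z$. The operator $\prod_z(x\partial_x-z)^{j_z+1}$ maps $w$ into $C_c^\infty(0,\infty)$. Hence $\tilde w(\xi)\prod_z(\xi+z)^{j_z+1}$ is entire and decays faster than any power in vertical strips.

The Mellin transform of $\Psi$ is $\tilde w(\xi)/\xi$. By Mellin inversion, the left side of \eqref{eq:sum} equals the integral in (1) taken on $\operatorname{Re}\xi=2$. Move the line to $\operatorname{Re}\xi=-\sigma$. The residues at $1$ and $0$ are $\tilde w(1)/h$ and $-q\Psi(0)$, which proves (1).

For (2), move the line arbitrarily far to the left. The poles due to null terms are cancelled by zeros of $\zeta(\cdot,q+\frac12)$. The term $ax^z$ contributes the residue $aZ_q(z)h^z/z$ at $\xi=-z$.
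\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}\label{sec:p3}

At the ignition point, the thresholds must keep pace with the half-integers. We compare the two sequences using a decreasing function whose leading behavior at $0$ is invisible to $\cE_w$. All constants depend only on $q$.

\medskip\noindent\textbf{Step 1} (The weight).
Fix $z>\beta$ with $Z_q(z)\ne0$. The function
\[
x^\beta\big(\log(1/x)\big)^{r-1}-\frac{z}{Z_q(z)}\,x^z
\]
is positive near $0$, and its first term is null. Multiplying by a smooth cutoff gives a weight $w\ge0$ that agrees with it near $0$. Write $\cE=\cE_w$. By Lemma~\ref{lem:mellin}(2), there is $h_0>0$ with
\begin{equation}\label{eq:E}
-\tfrac43h^z\le\cE(h)\le-\tfrac23h^z\qquad(0<h\le h_0).
\end{equation}
Also $|\cE|\le q\Psi(0)$. The function $W=\Psi(0)-\Psi$ is positive and nondecreasing on $(0,\infty)$, and $W(x)\sim x^\beta(\log(1/x))^{r-1}/\beta$ as $x\to0$. So there is $c_0>0$ with
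\begin{equation}\label{eq:W}
W\big(h_0/(4t)\big)\ge8c_0\tau(t)\qquad(t\ge1).
\end{equation}

\noindent\textbf{Step 2} (Comparison with the half-integers).
List the uncapped thresholds as $\theta_{mq}\le\theta_{mq+1}\le\cdots$. Each $\theta_N$ depends continuously on $\lambda\in(0,\bar\lambda]$. We claim that, at $\lambda=\lambda^+$,
\begin{equation}\label{eq:pace}
\theta_N\le N+\hf\qquad(N\ge mq).
\end{equation}
If $\lambda^+<\lambda<\bar\lambda$, no integer is stopping, by Lemma~\ref{lem:stop}. This means $\theta_N<N+\frac12$, and we let $\lambda\downarrow\lambda^+$. If instead $\lambda^+=\bar\lambda$, then some $d_i=1$, and the thresholds of that client alone give \eqref{eq:pace}.

From now on $\lambda=\lambda^+$. Since $\Psi$ is nonincreasing, for every $h>0$,
\[
\sum_{i=1}^m\sum_{k\ge q}\Psi\big((k+\hf)d_ih\big)\ge\sum_{N\ge mq}\Psi\big((N+\hf)h\big).
\]
Evaluate both sides by \eqref{eq:sum}, subtracting the terms $q\le N<mq$ on the right. This gives
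\begin{equation}\label{eq:master}
(K-1)\,\frac{\tilde w(1)}h\ \ge\ \sum_{N=q}^{mq-1}W\big((N+\hf)h\big)+\cE(h)-\sum_{i=1}^m\cE(d_ih).
\end{equation}

\noindent\textbf{Step 3} (Choice of scale).
Take $h=h_0/(2mt)$. The first sum in \eqref{eq:master} has $(m-1)q\ge m/2$ terms. At least half of them have $N+\frac12\ge(m+1)q/2\ge m/2$. By \eqref{eq:W}, this sum is at least $2c_0\tau(t)m$.

Let $b\le c\tau(t)m$ be the number of clients with $\alpha_i>t\lambda^*$. Choose $c$ so small that $c\sup\tau<\frac12$ and $cq\Psi(0)\le c_0$. Then $b<m/2$, so at least two clients have $\alpha_i\le t\lambda^*$. Each such client satisfies $1\le d_i\le2mt$, because $\lambda^+\ge\lambda^*$. By \eqref{eq:E} it has $\cE(d_ih)\le-\frac23h^z$. Consequently,
\[
\sum_{i=1}^m\cE(d_ih)\le-\tfrac43h^z+q\Psi(0)\,b\le\cE(h)+c_0\tau(t)m .
\]
Substituting into \eqref{eq:master} and using \eqref{eq:K}, we obtain
\[
\Big(\frac{\lambda^+}{\lambda^*}\Big)^2-1\ \ge\ K-1\ \ge\ \frac{c_0h_0}{2\tilde w(1)}\,\frac{\tau(t)}t .
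\]
Since $\lambda^+/\lambda^*\le\frac32$, the left side is at most $\frac52(\lambda^+/\lambda^*-1)$. Decreasing $c$ once more finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:count}(1)--(2)}\label{sec:p4}

\noindent\textbf{Step 1} ($\Delta$ changes sign at least $n$ times).
The function $\Delta$ is bounded, right-continuous and positive near $0$. Suppose that it has only $l<n$ sign changes. Then there are points $0<v_1<\dots<v_l$ such that $\Delta$ is alternately nonnegative and nonpositive on the intervals into which they cut $(0,\infty)$.

Choose $l+1$ null terms $u^z(\log u)^j$ with $z\le p$, taking the lowest values of $j$ for each $z$, and only $j=0$ if $z=p$. This is possible by the definition of $n_q(p)$. Some nonzero linear combination $\Pi$ of them vanishes at $v_1,\dots,v_l$. By repeated use of Rolle's theorem in the variable $\log u$, such a combination has at most $l$ positive zeros, counted with multiplicity. So $\Pi$ changes sign exactly at the $v_j$. After replacing $\Pi$ by $-\Pi$ if necessary, $\Pi\Delta\ge0$ everywhere and $\Pi\Delta>0$ near $0$.

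Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and zero on $[2,\infty)$. Then
\[
J(U)=\int_0^\infty\Delta(u)\,\Pi(u)\,\chi(u/U)\,\frac{du}u
\]
is bounded below by a positive constant for $U\ge1$. Substitute $u=Ux$. As a function of $x$, $\Pi(Ux)$ is a combination of the chosen null terms, with coefficients $O(U^p)$. If $w$ is one of these terms multiplied by $\chi$, Fubini's theorem gives
\[
U^p\int_0^\infty\Delta(Ux)\,w(x)\,\frac{dx}x=\E\Big[\alpha^p\,\frac{\cE_w(\alpha/U)}{(\alpha/U)^p}\Big].
\]
By Lemma~\ref{lem:mellin}(2), $\cE_w(h)/h^p$ is bounded and tends to $0$ as $h\to0$. Since $\E\alpha^p<\infty$, dominated convergence yields $J(U)\to0$ as $U\to\infty$. This is a contradiction.

\medskip\noindent\textbf{Step 2} (From signs to equilibria).
By Step 1 and right-continuity, $F$ has continuity points $u_0<\dots<u_n$ with $(-1)^j\Delta(u_j)>0$. If $\lambda\ne\lambda^*_\mu$ is close to $\lambda^*_\mu$, the function
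\[
T(u)=F(u)-2u/\lambda=\Delta(u)+(\kappa-2/\lambda)u
\]
has the same signs at these points. For large $u$ it has the sign of $\lambda-\lambda^*_\mu$. Choosing $\lambda$ on the appropriate side of $\lambda^*_\mu$ gives $n+1$ alternations. Since $F$ is nondecreasing, each alternation encloses a point with $T(u-)\le0\le T(u)$, that is, an equilibrium. This proves (1).

If $n\ge1$, then $\lambda^+_\mu\ge2u_1/F(u_1)>\lambda^*_\mu$. Take $\lambda$ slightly above $\lambda^*_\mu$ and a continuity point $u'>u_n$ with $T(u')>0$. For $Q>u'/\alpha_0$ we have $F_Q=F$ on $(0,u']$. Choose $u''>\max\{u',\lambda Q/2\}$. Then $F_Q(u)-2u/\lambda$ passes from positive to negative on $[u',u'']$, and on each $[u_{2j},u_{2j+1}]$ with $2j+1\le n$. These are $1+\lceil n/2\rceil$ disjoint intervals. Rescaling them by $2/\lambda$ and applying Lemma~\ref{lem:limit}(2) proves (2). \qed

\subsection{Proofs of Theorems~\ref{thm:count}(3) and~\ref{thm:law}}\label{sec:p5}

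We construct $\alpha=e^Y$, where $Y\ge0$ has a smooth density. Put $H_Q(u)=F_Q(u)-uF_Q'(u)$, so that
\begin{equation}\label{eq:H}
\frac{d}{du}\,\frac{F_Q(u)}u=-\frac{H_Q(u)}{u^2},
\end{equation}
and let $f_Y(y)=H_\infty(e^y)$. Adding to $Y$ an independent $Y'\ge0$ with density $g$ replaces $F(u)$ by $\E F(ue^{-Y'})$. Therefore
\begin{equation}\label{eq:conv}
f_{Y+Y'}=f_Y*g .
\end{equation}

Let $\cF$ be the set of continuous functions on $\mathbb R$ that equal $q$ on $(-\infty,0]$ and are $O(e^{-My})$ as $y\to\infty$ for every $M$. For $f\in\cF$, the transform $\hat f(z)=\int_{\mathbb R}f(y)e^{zy}\,dy$ is analytic on $(0,\infty)$.

Let $Y_0$ have the smooth log-concave density $g_0$ proportional to $\exp(-\frac1y-\frac1{1-y})$ on $(0,1)$. For $\alpha=e^{Y_0}$ we have $\Delta(u)=\cE_w(1/u)$, where the weight $w(x)=g_0(-\log x)$ vanishes near $0$. Since $H_\infty=\Delta-u\Delta'$, Lemma~\ref{lem:mellin}(1) gives, for every $\sigma>0$,
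\[
f_{Y_0}(y)=\frac1{2\pi i}\int_{\operatorname{Re}\xi=-\sigma}\frac{1-\xi}{\xi}\,\E\big[e^{-\xi Y_0}\big]\,\zeta(\xi,q+\hf)\,e^{\xi y}\,d\xi .
\]
Also $F=q$ on $(0,1]$. Thus $f_{Y_0}\in\cF$, and Fourier inversion gives
\begin{equation}\label{eq:f0}
\hat f_{Y_0}(z)=\frac{1+z}z\,\E\big[e^{zY_0}\big]\,Z_q(z),\qquad z>0 .
\end{equation}
So $\hat f_{Y_0}$ and $Z_q$ have the same positive zeros, with the same multiplicities.

\begin{lemma}[Gamma smoothing]\label{lem:smooth}
Let $f\in\cF$ and $\gamma>0$, and suppose that $\hat f$ has $n$ zeros in $(0,\gamma]$, counted with multiplicity. Let $g_L$ be the density proportional to $y_+^Le^{-\gamma y}$. For all large integers $L$, the function $f*g_L$ has at most $n$ real zeros.
\end{lemma}

\begin{proof}
For $x\le0$ we have $(f*g_L)(x)=q$. Choose $\varepsilon\in(0,\gamma)$ small and $B$ large so that
\[
q\int_{-B}^0e^{\varepsilon y}\,dy>\int_0^\infty|f(y)|e^{\varepsilon y}\,dy .
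\]
The function $g_L(y)e^{\varepsilon y}$ is nondecreasing for $y\le L/(\gamma-\varepsilon)$. Let $0<x\le L/(\gamma-\varepsilon)-B$. Then $g_L(x-y)\ge g_L(x)e^{\varepsilon y}$ for $-B\le y\le0$, and the reverse inequality holds for $y\ge0$. Hence $(f*g_L)(x)>0$.

For larger $x$, put $\sigma=L/x$. If $L$ is large, then $\sigma$ lies in $I=[0,\gamma-\varepsilon/2]$, and
\[
\frac{(f*g_L)(x)}{g_L(x)}=G_L(\sigma):=\int_{\mathbb R}f(y)\,e^{\gamma y}\Big(1-\frac{\sigma y}L\Big)_+^L\,dy .
\]
Fix $j\ge0$ and let $L>j$. The $j$-th derivative in $\sigma$ of $(1-\sigma y/L)_+^L$ is at most $|y|^j\max\{1,e^{-\sigma y}\}$ in absolute value. For each $y$ it converges to $(-y)^je^{-\sigma y}$, uniformly on $I$. The function $|f(y)||y|^j\max\{e^{\gamma y},e^{\varepsilon y/2}\}$ is integrable. So $G_L(\sigma)\to\hat f(\gamma-\sigma)$ in $C^j(I)$, for every $j$.

Around a zero of the limit of multiplicity $j$, fix a small interval on which the $j$-th derivative of the limit does not vanish. For large $L$, Rolle's theorem allows $G_L$ at most $j$ zeros there. By uniform convergence it has none outside these intervals.
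\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(3)]
Choose $\gamma>p$ such that $Z_q$ has no zero in $(p,\gamma]$. Since $p$ is not a multiple zero, $Z_q$ has $n$ zeros in $(0,\gamma]$, counted with multiplicity. Let $Y=Y_0+Y'$, where $Y'$ is independent with density $g_L$ and $L$ is large. Then $\E\alpha^p<\infty$.

By \eqref{eq:conv}, \eqref{eq:f0} and Lemma~\ref{lem:smooth}, $H_\infty$ has at most $n$ zeros. By \eqref{eq:H} and Rolle's theorem, the equation $F(u)/u=2/\lambda$ has at most $n+1$ solutions. Together with part (1), this gives $\nu(\mu)=n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Step 1} (Removing the first zero).
Let $f\in\cF$ satisfy $\hat f(\beta)=0$. Its convolution with the exponential density of rate $\beta$ is
\[
f_1(x)=\beta e^{-\beta x}\int_{-\infty}^xf(y)e^{\beta y}\,dy=-\beta e^{-\beta x}\int_x^\infty f(y)e^{\beta y}\,dy .
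\]
Hence $f_1\in\cF$. The identity $(\beta-z)\hat f_1(z)=\beta\hat f(z)$ holds for $0<z<\beta$, and by analyticity for all $z>0$. Apply this operation $r$ times to $f_{Y_0}$. The resulting transform has no zero in $(0,\gamma]$ for some $\gamma>\beta$.

Now let
\[
Y=Y_0+X_1+\dots+X_r+Y',
\]
with independent summands, where the $X_j$ are exponential of rate $\beta$ and $Y'$ has density $g_L$. For large $L$, Lemma~\ref{lem:smooth} shows that $f_Y$ has no zero. Thus $H_\infty>0$ everywhere.

\medskip\noindent\textbf{Step 2} (The tail).
There is $C\ge1$ such that
\[
\PP(X_1+\dots+X_r>y-v)\le C(1+y)^{r-1}e^{-\beta(y-v)}\qquad(y,v\ge0).
\]
Take $v=Y_0+Y'$, and note that $\E e^{\beta(Y_0+Y')}<\infty$ because $\gamma>\beta$. This gives $\PP(\alpha>t)=O(\tau(t))$.

\medskip\noindent\textbf{Step 3} (All caps at once).
Every summand of $Y$ has a log-concave density. Convolution preserves log-concavity, and a log-concave density has a log-concave distribution function \citep{Pre}. So $V(y)=\Phi(e^y)$ is log-concave. We have
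\[
H_Q(u)=q+\sum_{q\le k<Q}(V-V')\Big(\log\frac{u}{k+\frac12}\Big).
\]
The function $V-V'$ vanishes on $(-\infty,0]$. On $(0,\infty)$ it equals $V(1-V'/V)$, where $V>0$ and $V'/V$ is nonincreasing. As $k$ grows, the summands are therefore first nonnegative and then nonpositive. It follows that
\[
H_Q(u)\ge\min\{q,H_\infty(u)\}>0\qquad\text{for all }Q\text{ and }u .
\]
By \eqref{eq:H}, $F_Q(u)/u$ is strictly decreasing. For finite $Q$ it runs from $\infty$ to $0$, so it takes the value $2/\lambda$ exactly once. For $Q=\infty$ it decreases to $\kappa$, so $\lambda^+_\mu=2/\kappa=\lambda^*_\mu$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

With whole epochs, the jump of the FL game widens into a window of coexisting equilibria. Heterogeneity can close this window in the large-population limit, but only with an infinite moment of order $\beta_q$. With bounded costs, the same exponent determines how narrow the window can be. A server whose clients start from minimal effort should aim above $\lambda^+$, since exceeding $\lambda^*$ may have no effect.

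Three questions remain open here.
\begin{enumerate}
\item The exact count in Theorem~\ref{thm:count} is for the uncapped game. What is the best count that holds for all finite caps at once when $p\ge\beta_q$?
\item We assumed equal data sizes and a common minimum effort. How does the exponent change when the minimum effort is correlated with the cost?
\item Powers of two repair the uniform law on $[1,2]$. Which bounded cost laws admit a discrete menu of efforts that restores uniqueness for all caps?
\end{enumerate}

\end{document}
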